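# Gradient Flow Learns Selective Induction Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective induction head is a three-layer attention circuit that infers from the context which past token to copy. D'Angelo, Croce and Flammarion constructed it for interleaved Markov chains and observed it in trained transformers. We prove that training produces it. We study a three-layer softmax transformer restricted to the parameter blocks of their construction. All blocks, including the output layer, are trained simultaneously from a small random initialization. For every positive transition matrix with non-identical rows, and under a non-resonance condition on the lags, gradient flow learns the set of possible lags, waits on a plateau, and then forms the circuit. We determine the length of the plateau to leading order. Afterwards the risk decays as $O(1/t)$ until it is exponentially small in the context length. For arbitrary lags and weakly dependent chains, with the output layer fixed and layerwise learning rates, training asymptotically attains the risk of Bayesian model averaging. We also find two departures from the construction. Half of all initializations lead to a mirror circuit, whose first layer attends away from the true parent. For some resonant lags, training fails at every context length.

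## 1. Introduction

A mechanistic account of in-context learning must describe a circuit that solves the task and explain why training arrives at it. For ordinary induction heads (Olsson et al., 2022), both questions have answers in simplified models (Nichani et al., 2024; Chen et al., 2024). In those models every sequence has the same causal structure, which the network stores in its weights.

D'Angelo, Croce and Flammarion (2025) let this structure vary. Each token depends on the token $k$ steps earlier, and the lag $k$ is redrawn for every sequence. Their *selective induction head* scores the lags in a first layer, averages the scores in a second, and copies the token at the best lag in a third. They give weights that implement it, and their experiments show similar attention patterns after training. They leave open why the circuit forms.

The difficulty is that its layers are useless separately. The first layer receives no gradient while the third ignores it, and the third has nothing to read while the first is uniform. The two must grow together, out of a saddle and far into the nonlinear regime of the softmax.

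**Learning to select.** Theorem 1 follows gradient flow from a Gaussian initialization of scale $\sigma$ down to risk $e^{-\gamma T}$, where $T$ is the context length. There is one learning rate and no curriculum. The circuit appears at time $(1+o(1))\lambda_T^{-1}\log(1/\sigma)$, and we compute the limit of $\lambda_T$. For many lags $K$ in a window of size $M$, this time is proportional to $MK^{3/2}$.

**Reaching Bayesian model averaging.** When the context is too short to identify the lag, the best predictor averages over lags. Theorem 2 shows that, for weakly dependent chains and any set of lags, training finds the correct likelihood and temperature for this average.

**Departures from the construction.** With probability $1/2$, the first layer gives the true parent *less* attention than the other lags, and the third selects the lowest score (Corollary 1). For the lags $\{1,2,4,8\}$, training can fail although the model can represent a solution (Proposition 1).

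Two technical lemmas and the proof of Theorem 2 are in the appendix.

## 2. Related Work

Bietti et al. (2023) and Edelman et al. (2024) studied the emergence of induction heads on Markov data. Nichani et al. (2024) and Chen et al. (2024) proved convergence for reduced two-layer models, trained in stages, with a fixed causal structure. Musat et al. (2025) obtained emergence times for a three-parameter induction head, and Gibson et al. (2026) expanded the loss near the plateau that precedes it. Yüksel et al. (2026) and Sagitova et al. (2026) analyzed staged learning in one attention layer. Wang et al. (2025) trained deeper models on compositional tasks using easy-to-hard data.

For structures that vary with the context, Wei et al. (2026) construct a transformer that performs Bayesian model averaging and study its gradient at initialization. D'Angelo and Flammarion (2026) construct a three-layer transformer for mixtures of lags, with one head per layer and relative positions. We adopt their way of storing attention weights. To our knowledge, convergence of training has not been proved for lag selection.

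Our proof borrows three ideas. Small initializations leave a saddle along its most unstable direction, as in linear networks and matrix factorization (Saxe et al., 2014; Li et al., 2021). Symmetries of the data give invariant sets of parameters (Musat et al., 2026; Ma and Sojoudi, 2026). We do not initialize in such a set; the escape from the saddle brings the trajectory to it. Finally, our last phase adapts the normalized-margin argument of Lyu and Li (2020) to a model that is not homogeneous.

## 3. The Transformer Model

Let $\mathcal S$ be a finite alphabet and $X_1,\dots,X_T$ the input. The model has a *window* $\mathcal W$ of $M$ positive offsets. We assume $T\ge2\max\mathcal W$ and set $n=T-\max\mathcal W$. The *candidates* for the parent of the next token are $Y_r=X_{T+1-r}$, $r\in\mathcal W$.

We use an attention-only disentangled transformer (Friedman et al., 2023) with relative positions (Shaw et al., 2018), keeping the blocks that a selective induction head uses. With $i$ ranging over the last $n$ positions,

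$$
\begin{aligned}
\text{Layer 1:}\quad&\alpha_i=\operatorname{softmax}\big(W(X_{i-r},X_i)+a_r\big)_{r\in\mathcal W},\\
\text{Layer 2:}\quad&z=\textstyle\sum_i p_i\,(\alpha_i-\mathbf 1/M),\qquad p=\operatorname{softmax}(b/\sqrt n),\\
\text{Layer 3:}\quad&w=\operatorname{softmax}(s),\qquad s=Bz+c,\\
\text{Output:}\quad&\mathcal T_\theta(X)=\operatorname{softmax}\big(\textstyle\sum_{r\in\mathcal W}w_r\,U(Y_r)\big).
\end{aligned}
$$

The values of the first layer are centered one-hot encodings of the offset. The factor $1/\sqrt n$ is the usual scaling for $n$-dimensional keys. The parameters are $\theta=(W,a,b,B,c,U)$, where $W,U\in\mathbb R^{\mathcal S\times\mathcal S}$, $a,c\in\mathbb R^{\mathcal W}$, $b\in\mathbb R^n$ and $B\in\mathbb R^{\mathcal W\times\mathcal W}$.

We write $U(x)$ for a row of $U$. Row means of $U$ affect neither the output nor the gradient, so we take them to be zero. For $\mathcal W$ equal to the set of lags, the choice $W=\log P$, $B=\beta\,\mathrm{Id}$, $a=b=c=0$ gives the lag weights of D'Angelo et al. (2025, Proposition 1).

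## 4. Interleaved Markov Chains and Training

**Data.** Let $P$ be a transition matrix with positive entries whose rows are not all equal, and let $\pi$ be its stationary law. Let $\mathcal K\subseteq\mathcal W$ be a set of $K\ge2$ lags. For each sequence, $k$ is uniform in $\mathcal K$. The first $\max\mathcal K$ tokens are independent with law $\pi$, and each later $X_i$ is drawn from the row $P(X_{i-k})$. The model is told neither $P$ nor $\mathcal K$.

Set $J(x,y)=\pi(x)(P(x,y)-\pi(y))$, a nonzero matrix with zero row and column sums. Let $I=\sum_x\pi(x)\,\mathrm{KL}(P(x)\,\|\,\pi)$, the risk of the best constant prediction.

**Training.** The risk is the excess next-token cross-entropy

$$R(\theta)=\mathbb E\,\mathrm{KL}\big(P(Y_k)\,\|\,\mathcal T_\theta(X)\big).$$

We run $\dot\theta=-\nabla R(\theta)$ from $\theta(0)=\sigma\zeta$, where $\zeta$ is standard Gaussian. Unmarked norms and inner products are Euclidean.

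**Non-resonance.** The window is *non-resonant* if no $k\in\mathcal K$ divides the difference of two distinct elements of $\mathcal W$. The tokens $(X_{i-r})_{r\in\mathcal W}$ then lie in different interleaved chains. Given $k$, they are therefore independent with law $\pi$.

This holds for $\mathcal W=\{M,\dots,2M-1\}$ with any $\mathcal K\subseteq\mathcal W$. It holds for $\mathcal W=\mathcal K=\{3,5,7\}$, the lags in the main attention-map experiment of D'Angelo et al. (2025). By a union bound, it also holds for all but a fraction $O(M^3\log D/D)$ of the $M$-element windows in $\{1,\dots,D\}$.

## 5. How Does Training Produce In-Context Selection?

Let $U_0$ be the optimal output layer when $w$ is uniform on $\mathcal K$, and let $R_0$ be its risk. Define

$$\lambda=\frac{\sqrt{K-1}}{K^2M}\,\langle J,U_0\rangle\,|J| .\tag{1}$$

We show below that $\lambda>0$.

**Theorem 1.** *Suppose the window is non-resonant. There are $T_0,C,\gamma>0$, depending only on $(P,\mathcal K,\mathcal W)$, and rates $\lambda_T=\lambda+O(T^{-1/2})$ with the following property. For every $T\ge T_0$ and almost every $\zeta$, there are times*

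$$t_\sigma=(1+o(1))\,\lambda_T^{-1}\log(1/\sigma)\qquad(\sigma\to0)$$

*such that:*

1. *(Plateau.) Fix $\kappa\in(0,1)$. At time $\kappa t_\sigma$, as $\sigma\to0$, we have $W,B\to0$, $U\to U_0$ and $R\to R_0$, and $w$ tends to the uniform distribution on $\mathcal K$.*
2. *(Convergence.) For all sufficiently small $\sigma$ and all $t\ge0$,*
$$R(\theta(t_\sigma+t))\le\frac{C}{1+t}+e^{-\gamma T}.$$
3. *(Selection.) For such $\sigma$, from time $t_\sigma$ until the risk reaches $e^{-\gamma T}$, we have $e^{-2}\le np_i\le e^2$ for all $i$, and $\mathbb E(1-w_k)^2\le CR$.*

Part 3 identifies the circuit: the second layer aggregates the whole context, and the third attends to the true parent. The term $e^{-\gamma T}$ is optimal up to the value of $\gamma$, because every lag keeps posterior probability at least $e^{-CT}$.

### 5.1 Proof of Theorem 1

Constants $C$ depend only on $(P,\mathcal K,\mathcal W)$ unless stated otherwise. By Cauchy–Schwarz, a gradient flow of any $f\ge0$ satisfies

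$$\Big(\int_t^{t'}|\dot\theta|\Big)^2\le(t'-t)\big(f(\theta(t))-f(\theta(t'))\big).\tag{2}$$

In particular, it exists for all positive times.

Let $U^*$ be $\log P$ with centered rows. For each $x$, all candidates equal $x$ with probability at least $1/C$. On that event the output logits are $U(x)$, whatever $w$ is. Hence $U$ is bounded on sublevel sets of $R$, and $R$ is strongly convex in $U$ on bounded sets, uniformly in the other parameters. The same events give

$$|U-U^*|^2\le CR\qquad\text{whenever }R\le1.\tag{3}$$

We use the next lemma twice. Let $S,S'\subseteq\mathcal W$ be disjoint and nonempty, with $k\in S$. Let $\ell(q,U)$ be the risk when $w$ spreads mass $q$ uniformly over $S$ and mass $1-q$ uniformly over $S'$.

**Lemma 1.** *The function $\ell$ has no critical point with $0<q<1$.*

*Proof.* Write $U(x)=\mu+V(x)/q$ with $\sum_x\pi(x)V(x)=0$, and put $\eta=(1-q)/q$. In the smooth coordinates $(\mu,V,\eta)$, the logits are $\mu+\bar V_S+\eta\bar V_{S'}$, where $\bar V_S$ averages $V(Y_r)$ over $r\in S$. The vector $\bar V_{S'}$ is centered and independent of $(Y_r)_{r\in S}$.

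If $V\ne0$, the risk is therefore strictly convex in $\eta$, with zero derivative at $\eta=0$. So $\partial_\eta\ell>0$. If $V=0$, its derivative with respect to $V$ in a direction $H$ is $-\langle J,H\rangle/|S|$. This is nonzero for $H=J-\mathbf 1\pi^\top J$. ∎

The last computation also applies at $q=1$, and shows that $R_0<I$. When $w$ is uniform on $\mathcal K$, the logits $\bar U$ satisfy $\mathbb E\langle P(Y_k),\bar U\rangle=\mathbb E\langle\pi,\bar U\rangle+\langle J,U\rangle/K$. Gibbs' inequality then gives $R_0\ge I-\langle J,U_0\rangle/K$. Hence $\lambda>0$.

**First phase: learning the set of lags.** Let $\theta^0(t)$ be the trajectory started at $0$. On it $W,a,b,B$ stay zero: $B=0$ cancels the gradients of $W,a,b$, and $z=0$ cancels that of $B$. Since the candidates are exchangeable, $c$ takes one value on $\mathcal K$ and one outside. Let $q$ be the mass of $w$ on $\mathcal K$. We claim that

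$$(q,U)\longrightarrow(1,U_0).\tag{4}$$

If $\mathcal W=\mathcal K$, this follows from strong convexity. Otherwise the risk is $\ell(q,U)$ with $S=\mathcal K$ and $S'=\mathcal W\setminus\mathcal K$, and $\dot q$ is a positive constant times $-q^2(1-q)^2\partial_q\ell$. By LaSalle's principle and Lemma 1, every limit point has $\nabla_U\ell=0$ and $q\in\{0,1\}$.

Suppose a limit point has $q=0$. Then the risk decreases to $I$. Since $\min_U\ell(q,U)\le I$ for every $q$, strong convexity gives $|\nabla_U\ell|^2\ge(\ell-I)/C$. So $\ell-I$ decays exponentially. Applying (2) on unit intervals shows that the trajectory has finite length. Thus $c$ is bounded and $q$ cannot approach $0$. This proves (4).

**Second phase: leaving the plateau.** By (4), $R(\theta^0(t)+\cdot)$ converges, with all derivatives and uniformly on bounded sets, to a function $\bar R_T$. It is the risk of the model whose third softmax is restricted to $\mathcal K$, with $U$ measured from $U_0$. Its gradient vanishes at $0$.

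Let $m_k(W,a)=\mathbb E[z\mid k]$, which depends on neither $T$ nor $b$. Define $\bar R_\infty$ by replacing $z$ with $m_k$ in $\bar R_T$. On every ball of fixed radius,

$$\|\bar R_T-\bar R_\infty\|_{C^3}=O(n^{-1/2}).\tag{5}$$

Indeed, $z$ and its derivatives in $(W,a)$ are averages, with weights $O(1/n)$, of bounded functions of nearby tokens. Given $k$, the covariances of these functions decay geometrically. Each average is thus within $O(n^{-1/2})$ of its mean in $L^2$. Any derivative involving a unit direction in $b$ is also $O(n^{-1/2})$.

We compute the Hessian of $\bar R_\infty$ at $0$. For $S\subseteq\mathcal W$, let $\Pi_S$ be the orthogonal projection onto zero-sum vectors supported on $S$. To first order,

$$m_k=\tfrac1M\,\Pi_{\mathcal W}\big(\langle J,W\rangle e_k+a\big).$$

At the plateau, the derivative of the risk given $k$ with respect to $s_r$, $r\in\mathcal K$, is

$$\tfrac1K\,\mathbb E\big\langle\operatorname{softmax}(\bar U)-P(Y_k),\,U_0(Y_r)-\bar U\big\rangle=-\tfrac1K\langle J,U_0\rangle\,(\Pi_{\mathcal K}e_k)_r .$$

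Here the softmax term vanishes by exchangeability. The quadratic part of $\bar R_\infty$ is therefore

$$-\frac{\langle J,U_0\rangle}{K^2M}\,\langle J,W\rangle\,\langle\Pi_{\mathcal K},B\rangle\;+\;\text{a quadratic form in }(U,c).$$

The last form is nonnegative. At $B=0$ the risk is convex and symmetric in $w$, so it is at least $R_0$.

Hence $-\nabla^2\bar R_\infty(0)$ has exactly one positive eigenvalue, namely $\lambda$. Its unit eigenvector $v$ has $W$ and $B$ equal to positive multiples of $J$ and $\Pi_{\mathcal K}$, and all other blocks zero. By (5), for large $T$ the matrix $-\nabla^2\bar R_T(0)$ has a simple top eigenvalue $\lambda_T=\lambda+O(n^{-1/2})$, with eigenvector $v+O(n^{-1/2})$.

The following lemma is proved in Appendix A.

**Lemma 2.** *Let $f\ge0$ be smooth, and let $\theta^0$ be its gradient trajectory from $0$. Suppose that $f(\theta^0(t)+\cdot)\to\bar f$ in $C^3$ on bounded sets and that $\nabla\bar f(0)=0$. Suppose that $-\nabla^2\bar f(0)$ has a simple top eigenvalue $\lambda>0$, with unit eigenvector $v$.*

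*(a) There are unique gradient trajectories $x^\pm$ of $\bar f$ with $x^\pm(t)=\pm e^{\lambda t}v+o(e^{\lambda t})$ as $t\to-\infty$. The error is at most $Ce^{2\lambda t}$ when $e^{\lambda t}\le1/C$. Here $C$ depends only on upper bounds for $1/\lambda$ and for the third derivative of $\bar f$ on the unit ball.*

*(b) Trajectories of $\bar f$ that are within $o(e^{\lambda u})$ of $x^\pm$ at a time $u\to-\infty$ converge to $x^\pm$ at every fixed time.*

*(c) For $\zeta$ outside a proper subspace, there are a sign $\varsigma(\zeta)=-\varsigma(-\zeta)$ and times $t_\sigma\sim\lambda^{-1}\log(1/\sigma)$ with the following property. The trajectory $\theta$ from $\sigma\zeta$ satisfies $(\theta-\theta^0)(t_\sigma+t)\to x^{\varsigma}(t)$ for every $t$. Also, $\theta-\theta^0\to0$ uniformly on $[0,\kappa t_\sigma]$ for every $\kappa<1$.*

Apply it to $R$, and to $\bar R_\infty$ with $\theta^0\equiv0$. This gives trajectories $x_T^\pm$ and $x_\infty^\pm$. At a very negative time $u$, part (a) puts them within $2Ce^{2\lambda u}+o(1)$ of each other as $T\to\infty$. By (5), Grönwall's inequality and part (b),

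$$|x_T^\pm(t)-x_\infty^\pm(t)|\longrightarrow0\qquad\text{for every fixed }t.\tag{6}$$

**Third phase: forming the circuit.** We show that $\bar R_\infty(x_\infty^\pm(t))\to0$ as $t\to\infty$.

Permutations of $\mathcal W$ that preserve $\mathcal K$ act orthogonally on $(a,B,c)$. By non-resonance they leave $\bar R_\infty$ invariant. They fix $v$, so by uniqueness they fix $x_\infty^\pm(t)$. Moreover, the gradient of $c$ and each column of the gradient of $B$ is a zero-sum vector supported on $\mathcal K$. It follows that $c=0$ and $B=\beta\Pi_{\mathcal K}$ for a scalar $\beta(t)$.

Define the *attention gap* of the first layer by

$$g=\mathbb E[\alpha_{i,k}-\alpha_{i,r}\mid k],\qquad r\in\mathcal K\setminus\{k\}.$$

It does not depend on $i$, $k$ or $r$. The third-layer scores are $m\,\Pi_{\mathcal K}e_k$, with margin $m=\beta g$. Thus the risk is $\ell(q,U)$ with

$$S=\{k\},\qquad S'=\mathcal K\setminus\{k\},\qquad q=\frac{e^m}{e^m+K-1}.$$

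For both signs, $m>0$ at very negative times, since $g=\langle J,W\rangle/M$ to first order. The risk is always strictly below $R_0$, whereas $m=0$ gives risk at least $R_0$. Hence $m>0$ at all times.

Suppose the risk tends to $r_\infty>0$. For $t\ge0$, the pair $(q,U)$ stays in the compact set

$$\big\{q\in[1/K,1],\ \ r_\infty\le\ell(q,U)\le\bar R_\infty(x_\infty^\pm(0))\big\}.$$

This set excludes $q=1/K$, so $m\ge m_0>0$. On it, the continuous function

$$|\nabla_U\ell|^2+(\partial_m\ell)^2,\qquad\partial_m\ell=q(1-q)\,\partial_q\ell,$$

has no zero. For $q<1$ this is Lemma 1. For $q=1$, a zero would have $U=U^*$ and risk $0$. So this function is at least some $h>0$.

By (2), $\beta^2\le C(1+t)$, and hence $g^2\ge m_0^2/(C(1+t))$. Keeping only the gradients of $U$ and $\beta$,

$$-\frac{d}{dt}\bar R_\infty\ \ge\ |\nabla_U\ell|^2+\frac{g^2}{K-1}(\partial_m\ell)^2\ \ge\ \frac{h\min(1,m_0^2)}{C(1+t)} .$$

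The right side is not integrable, a contradiction. So the risk tends to $0$. As $\ell$ vanishes only at $(1,U^*)$, we also get $m\to\infty$.

**Fourth phase: sharpening at finite context length.** The comparison (6) covers only bounded times. The rest of training is controlled by the next lemma, proved in Appendix B. It does not require non-resonance.

**Lemma 3.** *There is $r_0>0$ such that, for every $A\ge1$, there are $C,\gamma>0$ independent of $T$ with the following property. Let $c^0$ take one value on $\mathcal K$ and a value lower by some $\Gamma\ge0$ outside $\mathcal K$. Suppose that at time $t_1$,*

$$R\le r_0,\qquad|(B,c-c^0)|\le A,\qquad\|b\|_\infty\le\sqrt n/2 .$$

*Then at all later times with $R\ge e^{-\gamma n}$,*

$$\dot R\le-R^2/C,\qquad\mathbb E(1-w_k)^2\le CR,\qquad\|b\|_\infty\le\sqrt n .$$

Choose $t_*$ with $\bar R_\infty(x_\infty^\pm(t_*))<r_0/2$ for both signs, and set $A=1+\max_\pm|x_\infty^\pm(t_*)|$. Take $T_0$ large. By (4), (5), (6) and Lemma 2(c), for $T\ge T_0$ and small $\sigma$, the hypotheses of Lemma 3 hold at time $t_\sigma+t_*$. Here $c^0$ is the $c$-block of $\theta^0$ at that time.

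Rename that time $t_\sigma$. Lemma 3 and $n\ge T/2$ give parts 2 and 3, since the risk never increases. Part 1 follows from (4) and Lemma 2(c). ∎

### 5.2 The Learned Circuit and Its Emergence Time

The proof yields two circuits, one for each sign.

**Corollary 1.** *In Theorem 1, the initial directions $\zeta$ fall into two classes, each of probability $1/2$. Within each class, as $\sigma\to0$ and then $T\to\infty$, the blocks $(W,a,B)$ at time $t_\sigma+t$ converge. The limit has $B=\beta(t)\Pi_{\mathcal K}$ and attention gap $g(t)$, with $\beta(t)g(t)\to\infty$. In one class $\beta,g>0$ at all times. In the other $\beta,g<0$ at all times.*

*Proof.* The classes are given by $\varsigma(\zeta)$, which is odd in $\zeta$. Both $\beta$ and $g$ start with sign $\varsigma$, and their product never vanishes. ∎

The first class resembles the hand-built circuit. In the second, the first layer marks the true lag by attending to it least, and the third layer reverses the sign. Both satisfy the guarantees of Theorem 1. A first-layer attention map can therefore point away from the true parent in a model that solves the task.

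Formula (1) also gives a scaling law. Let $\chi^2=\sum_{x,y}J(x,y)^2/(\pi(x)\pi(y))$. Appendix D shows that $\langle J,U_0\rangle\to\chi^2$ as $K\to\infty$. Hence

$$\frac1\lambda\sim\frac{M\,K^{3/2}}{\chi^2\,|J|}.$$

### 5.3 Convergence to Bayesian Model Averaging

The optimal predictor is the Bayesian model average $\sum_k\mathbb P(k\mid X)\,P(Y_k)$. Let $R_{\rm BMA}$ be its risk. To compare with it sharply, we take long contexts on which the lag remains uncertain. Fix a positive law $\pi$, and let

$$P_\delta(x,y)=\pi(y)\big(1+\delta Q(x,y)\big),\qquad\delta\to0,\qquad n\delta^2\to\tau\in(0,\infty).$$

Here $Q$ has zero $\pi$-mean in each argument and unit norm in $L^2(\pi\otimes\pi)$.

We fix the output layer at $U^*$ and train the three attention layers simultaneously, with layerwise learning rates. Precisely, write

$$W=\tilde W/n,\qquad a=\tilde a/n^{3/2},\qquad B=Mn^{3/2}\tilde B,$$

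and run the gradient flow of $R/\delta^2$ in $(\tilde W,\tilde a,b,\tilde B,c)$ from $\sigma\zeta$. The coordinates of $\zeta$ for $b$ are the first $n$ terms of one Gaussian sequence.

**Theorem 2.** *For every $\mathcal K\subseteq\mathcal W$, resonant or not, every $\tau>0$ and almost every $\zeta$,*

$$\lim_{\sigma\to0}\ \limsup_{\delta\to0}\ \lim_{t\to\infty}\ \frac{R(\theta(t))}{R_{\rm BMA}}=1 .$$

In particular, one may take $\mathcal W=\{1,\dots,M\}$, so that the model knows only an upper bound on the lags. The proof is in Appendix C. It shows that, in the limiting dynamics, the learned score of lag $r$ is $\delta\sum_iQ(X_{i-r},X_i)$, up to a common shift. This is the log-likelihood to leading order, at the correct temperature.

### 5.4 Resonant Lags Can Defeat Training

The hypothesis of Theorem 1 cannot simply be dropped.

**Proposition 1.** *Let $\mathcal S=\{\pm1\}$, $P(x,y)=(1+\rho xy)/2$ with $\rho=-0.9$, and $\mathcal W=\mathcal K=\{1,2,4,8\}$. Then $\inf_\theta R\to0$ as $T\to\infty$. Yet for every $T\ge16$, gradient flow from any sufficiently small initialization satisfies $R(\theta(t))\ge I/32$ for all $t$.*

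*Proof.* Take $U=U^*$, $a=b=c=0$, $W=\eta\log P$ and $B=(Mn/\eta)\,\mathrm{Id}$. As $\eta\to0$, $w$ tends to the posterior over lags. The posterior concentrates on $k$ as $T\to\infty$, which proves the first claim.

Now write $U(x,y)=y(ux+h)$. Under lag $k$, $\mathbb E[X_{T+1}Y_r]$ equals $\rho^{r/k}$ if $k$ divides $r$, and $0$ otherwise. So at $\theta=0$,

$$-\partial_uR=\tfrac1{16}\big(4\rho+3\rho^2+2\rho^4+\rho^8\big)>\tfrac{0.57}{16}.$$

After a short time, the trajectory from $0$ has $u>0$ and $R<R(0)=I$. By continuity, so do all trajectories started nearby. At $u=0$ the prediction is constant and $R\ge I$. Hence $u$ stays positive forever.

For each $x=\pm1$, the event that $k=8$ and all four candidates equal $x$ has probability $1/64$. On it the logits are $y(ux+h)$. The sum of the two KL divergences is convex and even in $h$. At $h=0$ it increases in $u\ge0$, starting from $2I$. Thus $R\ge2I/64$ at all later times, and by monotonicity at all times. ∎

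Multiples of the true lag teach the output layer the wrong sign before any selection takes place, and the flow cannot undo this.

## 6. Discussion

Our results concern population gradient flow on a restricted set of blocks. The connections between layers are given, while the transition matrix, the lags and the selection rule are learned. We do not analyze Adam or unrestricted transformers. We have not tracked how $T_0$ and $C$ depend on the task, and the required smallness of $\sigma$ may depend on $T$ and $\zeta$.

Resonant lags such as $\{1,2,3\}$ are covered only by Theorem 2, under weak dependence. Whether training always succeeds on $\{1,\dots,K\}$ remains open.

D'Angelo et al. (2025) derive the consistency of their construction from an inequality for $W=\log P$, their Claim 1, which they prove in special cases. We neither use nor settle it. In our proof, the decrease of the risk keeps the learned attention gap from vanishing.

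## 7. Conclusion

Simultaneous training of three softmax attention layers produces a selective induction head. The circuit grows from a single unstable direction that couples the first and third layers, and this direction determines when it appears. For non-resonant lags, training reaches a risk that is exponentially small in the context length. Under weak dependence and for arbitrary lags, training the attention layers reaches the risk of Bayesian model averaging.

## References

- A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, L. Bottou. Birth of a transformer: a memory viewpoint. NeurIPS, 2023.
- S. Chen, H. Sheen, T. Wang, Z. Yang. Unveiling induction heads: provable training dynamics and feature learning in transformers. NeurIPS, 2024.
- F. D'Angelo, F. Croce, N. Flammarion. Selective induction heads: how transformers select causal structures in context. ICLR, 2025. arXiv:2509.08184.
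- F. D'Angelo, N. Flammarion. Transformers learn latent mixture models in-context via mirror descent. arXiv:2604.10848, 2026.
- B. Edelman et al. The evolution of statistical induction heads: in-context learning Markov chains. arXiv:2402.11004, 2024.
- D. Friedman, A. Wettig, D. Chen. Learning transformer programs. NeurIPS, 2023.
- C. Gibson, W. Cui, G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151, 2026.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- X. Ma, S. Sojoudi. Transformers provably learn graph search: training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.
- T. Musat et al. On the emergence of induction heads for in-context learning. arXiv:2511.01033, 2025.
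- T. Musat, T. Pimentel, N. Zucchet, T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.
- E. Nichani, A. Damian, J. D. Lee. How transformers learn causal structure with gradient descent. ICML, 2024.
- C. Olsson et al. In-context learning and induction heads. Transformer Circuits Thread, 2022.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- P. Shaw, J. Uszkoreit, A. Vaswani. Self-attention with relative position representations. NAACL, 2018.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. COLT, 2025.
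- J. Wei, S. Chen, J. He, Z. Yang. How transformers learn causal structures in-context: explainable mechanism meets theoretical guarantee. ICLR, 2026.
- O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. arXiv:2602.19143, 2026.

---

**Organization of the Appendix.** Appendices A and B prove Lemmas 2 and 3. Appendix C proves Theorem 2. Appendix D evaluates the emergence rate for many lags.

## A. Escape from the Plateau

**The linearized flow.** Let $H(t)=-\nabla^2f(\theta^0(t))$ and $H=-\nabla^2\bar f(0)$, so that $\eta(t)=\|H(t)-H\|\to0$. Let $\mu<\lambda$ be the second eigenvalue of $H$. Solve $\dot y=H(t)y$ with $y(0)=\zeta$, and write $y=y_1v+y_\perp$.

In the cone $|y_\perp|\le|y_1|$, the ratio $\varrho=|y_\perp|/|y_1|$ satisfies $\dot\varrho\le-(\lambda-\mu)\varrho+4\eta$. So the cone is forward invariant after some time. A solution that lies in it after that time has

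$$y/|y|\to\varsigma v,\qquad(\log|y|)'\to\lambda,$$

with a sign $\varsigma$ that is odd in $\zeta$. Any other nonzero solution has $(\log|y_\perp|)'\le\mu+2\eta$, and so has growth exponent at most $\mu$. Solutions with exponent at most $\mu$ form a proper subspace. Take $\zeta$ outside it, and define $t_\sigma$ by $\sigma|y(t_\sigma)|=1$. Then

$$t_\sigma\sim\lambda^{-1}\log(1/\sigma),\qquad\sigma y(t_\sigma+t)\to\varsigma e^{\lambda t}v .$$

**The nonlinear flow.** Let $x=\theta-\theta^0$. Let $C_3$ exceed by $1$ the bound on the third derivative of $\bar f$. Choose $t_0$ so that for $t\ge t_0$:

- $H(t)\preceq(5\lambda/4)\,\mathrm{Id}$;
- $(\log|y|)'\ge3\lambda/4$;
- the third derivative of $f$ is at most $C_3$ within distance $1$ of $\theta^0(t)$.

On $[0,t_0]$ we have $x=\sigma y+O(\sigma^2)$. Afterwards, while $|x|\le2\sigma|y|\le1$, Duhamel's formula gives

$$
\begin{aligned}
|x(t)-\sigma y(t)|&\le O(\sigma^2)e^{5\lambda t/4}+C_3\int_{t_0}^te^{5\lambda(t-u)/4}|x(u)|^2\,du\\
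&\le O(\sigma^{1/3})\,\sigma|y(t)|+\frac{16C_3}{\lambda}\,\sigma^2|y(t)|^2 .
\end{aligned}
$$

We used $|y(u)|\le e^{-3\lambda(t-u)/4}|y(t)|$ and $e^{3\lambda t/4}=O(|y(t)|)=O(1/\sigma)$. For small $\sigma$, the bound $|x|\le2\sigma|y|$ therefore persists while $\sigma|y|\le1/C$. This proves the last claim of (c).

By (2) and Arzelà–Ascoli, the functions $x(t_\sigma+\cdot)$ have limit points. Each is a trajectory of $\bar f$ that satisfies the error bound in (a).

**Stability and uniqueness.** Let $x^\pm$ be such a limit, and let $D(t)$ be its distance to another trajectory of $\bar f$. While $D\le e^{\lambda t}\le1/C$, we have $\dot D\le(\lambda+Ce^{\lambda t})D$. Hence $D(t)\le C'e^{\lambda(t-u)}D(u)$. Together with continuity of the flow on bounded intervals, this proves (b). Uniqueness in (a) follows, and with it the convergence in (c). ∎

## B. The Last Phase of Training

Write

$$\varepsilon=1-w_k,\quad\Delta=U-U^*,\quad N=|(B,c-c^0)|,\quad L=\log(1/R),\quad\nu=1+N^2/n .$$

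Let $u=\sum_rw_rU(Y_r)-U^*(Y_k)$ be the error in the logits. Then $R=\mathbb EF(u)$, where

$$F(u)=\log\sum_yP(Y_k,y)e^{u_y}-\langle P(Y_k),u\rangle .$$

By (3), $u$ is a bounded zero-sum vector. Hence $F(u)\asymp|u|^2$, $|\nabla F(u)|\le C|u|$ and $\langle\nabla F(u),u\rangle\ge2F(u)-C|u|^3$. In this appendix, $C$ does not depend on $A$ or $\Gamma$.

**Moments of the misplaced attention.** Suppose $R\le1$, $N\le n$ and $\|b\|_\infty\le\sqrt n$. We claim that

$$\mathbb E\varepsilon^2\le CR,\qquad\mathbb E\varepsilon^4\le R^2e^{C\nu}.\tag{7}$$

Changing one token changes $s$, and hence $\log\varepsilon$, by at most $CN/n\le C$. Choose $x,x'$ with $U^*(x)\ne U^*(x')$. Let $E$ be the event that $Y_k=x$ and all other candidates equal $x'$. Overwriting the candidates with this pattern changes both $\varepsilon$ and the probability of the sequence by bounded factors. The map is $|\mathcal S|^M$-to-one, so $\mathbb E\varepsilon^2\le C\,\mathbb E[\varepsilon^2\mathbf 1_E]$. On $E$,

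$$u=\varepsilon\big(U^*(x')-U^*(x)\big)+O(|\Delta|).$$

With (3), this gives the first bound.

Given $k$, consider two pasts that differ only in their last token. Since $P$ is positive, their continuations can be coupled to differ in $O(1)$ tokens in expectation. The Doob martingale of $\log\varepsilon$ thus has at most $2n$ increments, each bounded by $CN/n$. The Azuma–Hoeffding bound and Jensen's inequality give

$$\mathbb E[\varepsilon^4\mid k]\le e^{4\mathbb E[\log\varepsilon\mid k]+CN^2/n}\le\mathbb E[\varepsilon^2\mid k]^2\,e^{CN^2/n}.$$

This proves (7). Since $|\nabla_sF|\le C|u|\varepsilon$, we also obtain

$$|\nabla_{B,c}R|\le CR,\qquad|\partial_{b_i}R|\le Cn^{-3/2}NR.\tag{8}$$

**A descent direction.** Assume in addition that, for every input,

$$\Gamma\sum_{r\notin\mathcal K}w_r\le\sqrt R.\tag{9}$$

Let $D$ be the derivative of $R$ in the direction $(B,c-c^0)$ for $(B,c)$ and $-L\Delta/2$ for $U$. In this direction, $w_r$ has derivative

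$$w_r'=w_r\Big(\log w_r-\sum_jw_j\log w_j\Big)+O(\sqrt R).$$

Rearranging gives $D=\mathbb E\langle\nabla F(u),-Lu/2+\xi\rangle$, where

$$\xi=\sum_{r\ne k}\big(w_r'+Lw_r/2\big)\big(U^*(Y_r)-U^*(Y_k)\big)+\sum_rw_r'\,\Delta(Y_r).$$

For $r\ne k$ put $\omega=w_r/\sqrt R$. Then $w_r'+Lw_r/2=\sqrt R\,\omega\log\omega+O(\varepsilon+\sqrt R)$. For every $h\ge1$,

$$\omega^2\log^2\omega\le1+\omega^2\log^2h+\omega^4/h .$$

Taking $h=e^{C\nu}$ and using (7) gives $\mathbb E|\xi|^2\le C\nu^2R$. By (3) and (7), we also have $\mathbb E|u|^3\le R^{3/2}e^{C\nu}$. Thus

$$D\le-LR+CLR^{3/2}e^{C\nu}+C\nu R .$$

So there is a constant $C_1$ such that

$$D\le-R\,(L+1-C_1\nu)\qquad\text{whenever }4C_1\nu\le L.\tag{10}$$

**The dynamics.** At time $t_1$ we have $N\le AL$. Follow the flow while $N\le3AL$, $\|b\|_\infty\le\sqrt n$, $L\le\gamma n$ and (9) hold. Take $r_0$ small, independently of $A$, and $\gamma\le1/(72C_1A^2)$. Then $N\le n$ and $4C_1\nu\le L$. Also $N\ge1$, since otherwise $\varepsilon$ would be bounded below, contrary to (7). Recall that $R\dot L=|\nabla R|^2\ge\dot N^2$. There are two cases.

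*Case 1: $L\,|\langle\nabla_UR,\Delta\rangle|\le2R$.* By (10), $N\dot N\ge R(L-C_1\nu)$. Therefore

$$\frac{\dot N}{N}\le\frac{\dot L}{L-C_1\nu},\qquad|\nabla R|\ge\frac{R}{6A}.\tag{11}$$

*Case 2: $L\,|\langle\nabla_UR,\Delta\rangle|>2R$.* By (3), $|\nabla_UR|\ge\sqrt R/(CL)$, so $\dot L\ge1/(CL)^2$. By (8), $\dot N/N\le CR$. Hence (11) holds again when $r_0$ is small.

The first inequality of (11) gives

$$\frac{d}{dt}\log\frac NL\le\Big(\frac{2C_1}{L^2}+\frac{18C_1A^2}{n}\Big)\dot L .$$

The right side has integral at most $1$, so $N\le eAL<3AL$. The second inequality gives $\dot R\le-R^2/(36A^2)$, that is, $R\le36A^2\dot L$. By (8), each $b_i$ moves by at most

$$CA^3n^{-3/2}\int L\dot L\,dt\le CA^3\gamma^2\sqrt n .$$

This is at most $\sqrt n/5$ for small $\gamma$. So the constraints on $N$ and $b$ cannot be the first to fail.

It remains to remove (9). We have $\sum_{r\notin\mathcal K}w_r\le Me^{4N-\Gamma}$, so (9) holds while $\Gamma\ge26AL$. At the first time when $\Gamma\le26AL$, possibly $t_1$, replace $c^0$ by the constant vector that agrees with it on $\mathcal K$. The new $\Gamma$ is $0$, so (9) holds from then on. The new $N$ is at most $A'L$, with $A'=(3+26\sqrt M)A$.

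The argument used only $N\le AL$ at its starting time. We may therefore run it once more with $A'$ in place of $A$, choosing $\gamma$ for $A'$ in both runs. In total each $b_i$ moves by at most $2\sqrt n/5$. This proves Lemma 3. ∎

## C. Proof of Theorem 2

We drop the tildes. Let $\langle\cdot,\cdot\rangle_\pi$ be the inner product of $L^2(\pi\otimes\pi)$. Decompose $W(x,y)=W^\circ(x,y)+f_1(x)+f_2(y)$, where $W^\circ$ has zero $\pi$-mean in each argument.

**A Gaussian limit.** Let the finite-dimensional blocks and $|b|/\sqrt n$ be bounded. Expanding the first softmax gives

$$s=B\Big(\sqrt n\sum_ip_i\psi_i+\Pi_{\mathcal W}a\Big)+c+O(n^{-1/2}),\qquad\psi_i=\Pi_{\mathcal W}\big(W(X_{i-r},X_i)\big)_r .$$

The same error bound holds for first derivatives in $(W,a,B,c)$. Given $k$, the $\psi_i$ have mean $O(\delta)$ and uniformly summable covariances. Also $|p-\mathbf 1/n|=O(1/n)$. Replacing $p_i$ by $1/n$ therefore costs $o(1)$ in $L^2$. The projection removes $f_2$, and $f_1$ contributes only boundary terms. What remains is $\Pi_{\mathcal W}G^{(n)}(W)$, where

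$$G^{(n)}_r(W)=n^{-1/2}\sum_iW^\circ(X_{i-r},X_i).$$

First suppose the tokens are independent with law $\pi$. By the central limit theorem for finitely dependent sequences, these sums are asymptotically jointly Gaussian. They are asymptotically independent across $r$ and independent of the candidates. The log-likelihood ratio of lag $k$ against this law is $\sqrt\tau\,G_k^{(n)}(Q)-\tau/2+o_{\mathbb P}(1)$.

Le Cam's third lemma (van der Vaart, 1998, Example 6.7) says that such a change of law shifts the Gaussian limit by its covariance with the log-likelihood ratio. So under lag $k$, the limits $G_r(W)$ are independent Gaussians with mean $\sqrt\tau\langle W,Q\rangle_\pi\mathbf 1_{r=k}$ and variance $|W^\circ|_\pi^2$. In the limit the candidates are independent with law $\pi$, and independent of $G$.

The KL divergence divided by $\delta^2$ equals

$$\tfrac12\sum_y\pi(y)\Big(\sum_r(w-e_k)_r\,Q(Y_r,y)\Big)^2+O(\delta),$$

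and this expansion may be differentiated in $w$. The second moments of $G^{(n)}$ are bounded. Hence $R/\delta^2$ and its gradient in $(W,a,B,c)$ converge, uniformly on bounded sets, to those of

$$\Phi=\tfrac12\,\mathbb E\,\big|\operatorname{softmax}\big(B\,\Pi_{\mathcal W}(G(W)+a)+c\big)-e_k\big|^2 .$$

For a standard Gaussian $Z\in\mathbb R^{\mathcal K}$, define

$$\varphi(m,V)=\tfrac12\,\mathbb E\,\big|\operatorname{softmax}(me_k+\sqrt VZ)-e_k\big|^2 .$$

The same expansions give $R_{\rm BMA}/\delta^2\to\varphi(\tau,\tau)>0$.

By (2), the boundedness assumed above holds on bounded time intervals, almost surely in $\zeta$. On such intervals the flow converges to that of $\Phi$, by Grönwall's inequality. The risk is nonincreasing and at least $R_{\rm BMA}$. It therefore suffices to show that the flow of $\Phi$ gets arbitrarily close to the value $\varphi(\tau,\tau)$ when $\sigma$ is small.

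**Reduction to two blocks.** From $0$, only $c$ moves. If $M>K$ and $q$ is the mass on $\mathcal K$, then

$$2\Phi=\frac{q^2-2q}{K}+\frac{(1-q)^2}{M-K}+1 .$$

Its derivative is negative for $q<1$, so $q\to1$. Let $\bar\Phi$ be $\Phi$ with the softmax restricted to $\mathcal K$. The quadratic part of $\bar\Phi$ at $0$ is

$$-\sqrt\tau K^{-2}\langle W,Q\rangle_\pi\langle\Pi_{\mathcal K},B\rangle$$

plus a nonnegative form in $c$. So Lemma 2 applies, and it remains to show that $\bar\Phi(x^\pm(t))\to\varphi(\tau,\tau)$.

The symmetry argument of Section 5.1 gives $c=0$, $\Pi_{\mathcal K}a=0$ and $B=\beta\Pi_{\mathcal K}$ along $x^\pm$. Thus $\bar\Phi=\varphi(m,V)$, where

$$m=\sqrt\tau\,\beta\langle W,Q\rangle_\pi,\qquad V=\beta^2|W^\circ|_\pi^2,\qquad m^2\le\tau V .$$

By Jensen's inequality, $\varphi(0,V)\ge\varphi(0,0)$. The loss is strictly below $\varphi(0,0)$ and decreasing. So $m>0$ along the trajectory and at its limit points.

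**Two properties of $\varphi$.** Direct differentiation gives

$$\partial_m\varphi=-\mathbb E\big[w_k\,|w-e_k|^2\big]<0 .\tag{12}$$

We also claim that, for $m,V>0$,

$$\frac{d}{dh}\varphi(hm,h^2V)\Big|_{h=1}\quad\text{has the sign of }V-m.\tag{13}$$

Let $s=me_k+\sqrt VZ$ with $k$ uniform, and let $w_h=\operatorname{softmax}(hs)$. The posterior of $k$ given $s$ is $w_{m/V}$. So the derivative in (13) equals

$$\mathbb E\langle w_1',\,w_1-w_{m/V}\rangle=\int_{m/V}^1\mathbb E\langle w_1',w_h'\rangle\,dh .$$

With $\Lambda(h)=\log\sum_re^{hs_r}$, we have $w'_{h,r}=w_{h,r}(s_r-\Lambda'(h))$. Hence

$$\frac{\langle w_1',w_h'\rangle}{\langle w_1,w_h\rangle}=\Lambda''(1+h)+\big(\Lambda'(1+h)-\Lambda'(1)\big)\big(\Lambda'(1+h)-\Lambda'(h)\big).$$

This is almost surely positive for $h>0$, by strict convexity of $\Lambda$. This proves (13).

**Convergence.** The loss depends only on $\beta W$. So $(K-1)\beta^2-|W|^2$ is conserved, and it vanishes at $t=-\infty$. The gradient in $W$, and hence $W$, is orthogonal to all matrices $f_1(x)+f_2(y)$. On that orthogonal complement, $|W^\circ|_\pi$ is a norm. Therefore $V\ge\beta^4/C$.

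If $V>\tau$, then $m<V$, and (13) shows that $\beta^2$ decreases. So $(W,\beta)$ is bounded, and its limit points are critical points.

At a critical point with $m>0$, (13) gives $m=V$. Stationarity in $W$ reads

$$\sqrt\tau\,\beta\,(\partial_m\varphi)\,Q+2\beta^2(\partial_V\varphi)\,W^\circ=0 .$$

By (12), $W^\circ$ is proportional to $Q$, so $m^2=\tau V$. Hence $m=V=\tau$ and $\beta W^\circ=\sqrt\tau\,Q$. ∎

## D. The Emergence Rate for Many Lags

Let $w$ be uniform on $\mathcal K$. Up to row constants, write $U(x)=\log\pi+\mu/\sqrt K+V(x)$ with $\sum_x\pi(x)V(x)=0$. A second-order expansion of the output softmax shows that, as $K\to\infty$,

$$K(R-I)\longrightarrow\tfrac12\operatorname{Var}_\pi(\mu)+\tfrac12\sum_x\pi(x)\operatorname{Var}_\pi\big(V(x)\big)-\langle J,V\rangle .$$

The functions on the left are convex in $(\mu,V)$. Up to row constants, the limit has the unique minimizer $\mu=0$, $V(x,y)=P(x,y)/\pi(y)-1$. Pointwise convergence of convex functions then implies convergence of the minimizers. Since $\langle J,U\rangle=\langle J,V\rangle$, we obtain $\langle J,U_0\rangle\to\chi^2$. ∎
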